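# A robustifying layer without ties that biases dose and contrast: remarks on the erratum to "Nonparametric posterior learning for emission tomography"

Claude

*Autonomous unpublished manuscript*

The erratum [1] to [2] shows that a Gamma process layer, placed between a parametric model and Poisson data for robustness, biases the posterior of the total dose. It traces the bias to ties in the marginal process and recommends checking marginals in the infinite-dimensional limit. We construct an example which passes this check and is nevertheless biased in both dose and shape. The layer is the continuum limit of a log-normal conditional autoregression on the two-dimensional torus, with variance parameter $\kappa\in(0,1/2)$ and confidence parameter $\theta$. It is centered on the model, and its marginal is equivalent to the Poisson law. Let the data have a positive continuous intensity $\rho$ and exposure $t\to\infty$, let $1\le\theta=o(t)$, and let the model have a compact family of smooth positive shapes. If the prior on the dose has a polynomial tail, the posterior dose grows like $(t/\theta)^\kappa$. If also $\theta\to\infty$, the posterior shape concentrates on the best approximations, in logarithmic scale, of $\rho^{1+\kappa}$ rather than $\rho$. If the prior on the dose has compact support instead, the posterior concentrates on a set that does not depend on $\rho$.

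## 1 A robustifying layer without ties

Write the model intensity as $\varphi_\alpha=Df_\beta$, $\alpha=(D,\beta)$, where $D$ is the total dose and the shape $f_\beta$ is a probability density. With exposure $t$, the model of [1, (11)] is
$$\alpha\sim\pi,\qquad \Lambda\sim G(\theta\varphi_\alpha,\theta^{-1}),\qquad Y\sim \mathrm{PP}(t\Lambda).\tag{1}$$
For $Y=\sum_{i=1}^N\delta_{z_i}$ without ties, the computation in [1, (13)] gives a likelihood proportional to
$$D^N e^{-D\theta\log(1+t/\theta)}\prod_i f_\beta(z_i).\tag{2}$$
Since $\theta\log(1+t/\theta)<t$, the dose is biased upwards (the direction is stated the other way in [1]). The factor containing the shape is exactly the parametric one, so a known rescaling of $D$ repairs the likelihood.

Ties are a familiar source of trouble for mixtures of discrete priors; see Antoniak [3] and the inconsistency example of Linero [4]. Bolin and Wallin [5] found a different bias in Gaussian spatial regression, caused by covariates of misspecified smoothness. In our example there are no ties, and the model is smooth and may contain the truth.

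The layer itself is not new. It is a log-Gaussian Cox prior [6] with a logarithmically correlated field, of the kind that arises as a limit of autoregressions [7], and its intensity is Kahane's multiplicative chaos [8, 9]. Its posterior has the form of the exponential field theories of [10, 11], with one insertion per photon. The semiclassical limit in [12] has finitely many insertions and a vanishing coupling. Our contribution is the limit with a fixed coupling and a growing number of Poisson insertions.

### 1.1 Notations and preliminaries

Let $Z=\mathbb R^2/\mathbb Z^2$ with Lebesgue measure; one may think of ordered pairs of points on a detector ring. The pairing of functions, measures and distributions is $\langle\cdot,\cdot\rangle$. Fix $\kappa\in(0,1/2)$ and $p\in(1,2)$ with $2\kappa p<1$, and put $\sigma=8\pi\kappa$. The letter $c$ denotes constants that may change from line to line.

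**Covariance.** For $\theta\ge1$ let $C=C_\theta=\sigma(\theta-\Delta)^{-1}$. Its Fourier multipliers are $s(k)=\sigma/(\theta+4\pi^2|k|^2)$, and its kernel is
$$C(z)=4\kappa\sum_{n\in\mathbb Z^2}K_0(\sqrt\theta\,|z+n|)>0,$$
where $K_0$ is the modified Bessel function. We write $C^y=C(\cdot-y)$ and
$$L=\log(t/\theta),\qquad v=v_t(\theta)=\kappa L+2\kappa\sum_{n\ne0}K_0(\sqrt\theta\,|n|).\tag{3}$$
The last sum is bounded and vanishes as $\theta\to\infty$. The function $K_0$ decays exponentially, and $K_0(r)+\log r$ converges as $r\to0$. Hence $C(z)\le4\kappa\log_+\frac1{\sqrt\theta|z|}+c$, and
$$\int C=\frac\sigma\theta,\qquad \int(e^{pC}-1)\le\frac c\theta,\qquad \tfrac12(C_\theta-C_{\theta'})(0)=v_t(\theta)-v_t(\theta').\tag{4}$$

**Multiplicative chaos.** Let $X$ be the centered Gaussian field with covariance $C$. For odd $n$, let $X^{(n)}$ be its Fourier sum over $|k|_\infty<n/2$. The measures $\exp(X^{(n)}-\frac12\operatorname{Var}X^{(n)})\,dz$ converge to a random measure $M$ with mean $dz$. We use two standard facts [8, 9]. The first is the Girsanov formula: for measurable $F\ge0$,
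$$E\int F(X,M,y)\,M(dy)=\int E\,F(X+C^y,e^{C^y}M,y)\,dy.\tag{5}$$
The second is Kahane's inequality: for $g\ge0$, the quantity $Ee^{-M(g)}$ does not decrease when the covariance kernel is increased pointwise.

**Classical inequalities.**

* Marginals of log-concave functions are log-concave. If $Q$ has a log-concave density with respect to a standard Gaussian law, then $\operatorname{Var}_QF\le E_Q|\nabla F|^2$ [13].
* A smooth positive density whose logarithm has nonnegative mixed second derivatives is *associated*: increasing functions have nonnegative covariances [14]. Association is preserved by convergence in law [15].
* For $Y\sim\mathrm{PP}(\mu)$ and $g\ge0$, one has $Ee^{\langle Y,g\rangle}=\exp\int(e^g-1)\,d\mu$. For square-integrable $F$, one has $\operatorname{Var}F(Y)\le E\int(F(Y+\delta_y)-F(Y))^2\mu(dy)$ [16].

### 1.2 Main results

For positive continuous $\varphi_\alpha$ we replace (1) by
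$$\alpha\sim\pi,\qquad\Lambda=\varphi_\alpha M,\qquad Y\sim\mathrm{PP}(t\Lambda).\tag{6}$$
The observed data follow $\mathrm{PP}(t\rho)$, where $\rho$ is fixed, positive and continuous. Expectation over the data is denoted by $E_*$. The parameter $\theta=\theta^t$ is deterministic, and
$$t\to\infty,\qquad\theta\ge1,\qquad\theta/t\to0.\tag{7}$$

#### 1.2.1 The layer passes the check

**Proposition 1.1.** *Model (6) has the following properties.*

*(i) $M$ is the limit of normalized exponentials of nearest-neighbour Gaussian autoregressions on $n\times n$ bins. Moreover, $E(\Lambda|\alpha)=\varphi_\alpha$ and $\operatorname{Var}(\Lambda(A)|\alpha)\le c\|\varphi_\alpha\|_\infty^2/\theta$ for Borel sets $A$.*

*(ii) The law of $Y$ given $\alpha$ is equivalent to $\mathrm{PP}(t\varphi_\alpha)$. In particular, it has no ties.*

*(iii) Under (7), for every fixed $\alpha$, correct or not, and every $f\in C^2(Z)$,*
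$$E_*E\big[(\Lambda(f)-\langle\rho,f\rangle)^2\,\big|\,Y,\alpha\big]=O\big(t^{-1}+(\theta L/t)^2\big)\to0.$$

Thus the layer is centered, has a Poisson-equivalent marginal in infinite dimensions, and protects $\Lambda$ against a wrong model.

#### 1.2.2 The posterior of the model is inconsistent

Let $\beta$ range over a compact metric space $\mathcal B$, and let $\beta\mapsto\log f_\beta$ be continuous into $C^5(Z)$. Let $D$ and $\beta$ be independent under $\pi$, with $\beta$ having full support. We say that the posterior *concentrates on* a set if the posterior mass of each of its neighbourhoods tends to one in probability.

**Theorem 1.1.** *There is a real number $c_\kappa$, depending only on $\kappa\in(0,1/2)$, such that the following hold under (7).*

*(i) Suppose the prior of $D$ has a density asymptotic to a positive multiple of $D^{-1-\tau}$ at infinity, where $\tau>0$. Then for every $A_t\to\infty$,*
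$$\pi\big(|\log D-\kappa L|>A_t\,\big|\,Y\big)\to0\quad\text{in probability}.$$

*(ii) If in addition $\theta\to\infty$, the posterior of $(\log D-\kappa L,\beta)$ concentrates on the minimizers over $\mathbb R\times\mathcal B$ of*
$$\Phi(a,\beta)=\frac1{2\sigma}\int\big(a+\log f_\beta-c_\kappa-(1+\kappa)\log\rho\big)^2dz.\tag{8}$$
*In particular, if some $f_\beta$ is proportional to $\rho^{1+\kappa}$, then in posterior probability*
$$\big\|(\theta/t)^\kappa\varphi_\alpha-e^{c_\kappa}\rho^{1+\kappa}\big\|_\infty\to0.\tag{9}$$

*(iii) Suppose instead that the prior of $D$ has compact support in $(0,\infty)$, with largest point $D_{\max}$. Then the posterior concentrates on $\{D_{\max}\}\times\arg\max_\beta\int\log f_\beta$, whatever $\rho$ is.*

**Meaning for emission tomography.** Assume the conditions of (ii) and a correct model, $\rho=D_*f_{\beta_*}$. Let $f_\beta\propto\exp\sum_j\beta_jg_j$, with $1,g_1,g_2,\dots$ linearly independent and $(1+\kappa)\beta_*\in\mathcal B$. Then the posterior of $\beta$ concentrates at $(1+\kappa)\beta_*$. A true contrast $r$ between two channels is reported as $r^{1+\kappa}$, and no rescaling of the dose repairs this.

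Linear models are also affected. Suppose $f_*=f_{\beta_*}$ is nonconstant and the uniform background can be varied, so that the family contains $(1-x)f_*+x$ for $x$ near zero. The derivative of $\min_a\Phi$ at $x=0$ is $-\frac\kappa\sigma\operatorname{Cov}(\log f_*,1/f_*)$, with covariance taken under Lebesgue measure. This is positive, so the true shape is not a minimizer.

### 1.3 Where does the bias come from?

The following explanation is heuristic and is not used in the proofs. Near $z$, the data resolve cells of area $1/(t\rho(z))$. They show that the fluctuations of $X$ between this area and $1/\theta$ are absent. Centering has already subtracted half the variance of these fluctuations, namely $\kappa\log(t\rho(z)/\theta)$, and $\log\varphi_\alpha$ must supply the missing amount. Resolution is finer where the source is brighter, so the error depends on $z$. The exponent $1+\kappa=1+\gamma^2/4$, where $\gamma^2=4\kappa$, is the one in the coordinate change rule for Liouville measure of Duplantier and Sheffield [17].

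We do not compute $c_\kappa$. We also do not treat $\kappa\ge1/2$, where the layer no longer has finite variance.

## 2 Asymptotics of the marginal likelihood

For $0\le w\in L^p(Z)$ put
$$S(w)=Ee^{-M(w)},\qquad q_w(y)=\frac{S(we^{C^y})}{S(w)}\le1,\qquad\lambda_w=wq_w.$$
Let $Q_w$ have density $e^{-M(w)}/S(w)$ with respect to the prior of $X$. Its moments carry the subscript $w$. By (5), under $Q_w$ the measure $M$ has mean density $q_w$. The measure $wM$ has mean density $\lambda_w$ and second moment density $\lambda_w(y)\lambda_{we^{C^y}}(x)$.

For $h\in C^2(Z)$, the Cameron–Martin theorem gives
$$E\big[F(X+h,e^hM)e^{-M(we^h)}\big]=E\big[F(X,M)e^{-M(w)}e^{\langle X,C^{-1}h\rangle-\langle h,C^{-1}h\rangle/2}\big].$$
Replace $h$ by $xh$ and differentiate at $x=0$. This yields
$$E_wX=-C\lambda_w,\qquad \frac d{dx}\Big|_{0}E_{we^{xh}}F(X+xh,e^{xh}M)=\operatorname{Cov}_w(F,\langle X,C^{-1}h\rangle).\tag{10}$$
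We use this only for $F=\langle X,f\rangle$ and $F=M(wf)$ with bounded $f$. These have all moments under $Q_w$.

Now put $u=\log\varphi_\alpha$ and $w=te^{u+CY}$, which lies in $L^p$ when $Y$ has no ties. Apply (5) $N$ times to $F(X,M)e^{-t\Lambda(Z)}\prod_i t\Lambda(dz_i)$. It follows that the marginal (Janossy) density of $Y$ is
$$e^{\ell(u)}=t^N\exp\Big(\langle Y,u\rangle+\sum_{i<j}C(z_i-z_j)\Big)S(w).\tag{11}$$
It also follows that, given $Y$ and $\alpha$, the pair $(X,t\Lambda)$ has the law of $(X+CY,wM)$ under $Q_w$.

Write $\lambda=\lambda_w$, and let $m$ be the posterior mean of $X$. With $\partial_h$ denoting the derivative in $u$ in direction $h$, formulas (10) and (11) give
$$m=C(Y-\lambda),\qquad\partial_h\ell=\langle m,C^{-1}h\rangle,\tag{12}$$
$$\partial_h\langle m+u,f\rangle=\operatorname{Cov}_w(\langle X,f\rangle,\langle X,C^{-1}h\rangle).\tag{13}$$

**Theorem 2.1.** *There is $c_\kappa$, depending only on $\kappa$, with the following property. Put*
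$$u_t=(1+\kappa)\log\rho+v+c_\kappa,\qquad\ell_0(u)=\langle u_t-u/2,\,C^{-1}u\rangle.$$
*Under (7), for every $B>0$ and all deterministic numbers $a_t$ with $|a_t|\le BL$,*
$$E_*\sup_{\|h\|_{C^5}\le B}\big|(\ell-\ell_0)(a_t+h)-(\ell-\ell_0)(a_t)\big|=o(\theta).$$

In words, the likelihood behaves as if $u+X$ had been observed and found equal to $u_t$. For bounded $\theta$ the error is $o(1)$.

*Proof.* The main step is the following lemma, proved in Subsection 2.1.

**Lemma 2.1.** *For a suitable $c_\kappa$, under (7), $E_*|\langle m+u-u_t,f\rangle|\to0$ uniformly over deterministic $f$ with $|f|\le1$ and $u\in C^2(Z)$ with $|u|+|\Delta u|\le BL$.*

Let $\mathcal E(h)=(\ell-\ell_0)(a_t+h)-(\ell-\ell_0)(a_t)$. By (12),
$$\partial_h(\ell-\ell_0)=\langle m+u-u_t,C^{-1}h\rangle.$$
Since $\|C^{-1}h\|_\infty\le c\theta\|h\|_{C^2}$, the lemma gives $E_*|\mathcal E(h)|=o(\theta)$ uniformly on bounded subsets of $C^2$. By (13), the second derivative is a variance. Thus $\mathcal E$ is convex, and it is continuous on $C^2$.

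Let $e_k$ be the real trigonometric basis. If $\|h\|_{C^5}\le B$, its coefficients are $O((1+|k|)^{-5})$. Hence $h=\sum_k\omega_kx_kg_k$ with $|x_k|\le1$. Here the weights $\omega_k\propto(1+|k|)^{-3}$ sum to one, and the functions $g_k=c(1+|k|)^{-2}e_k$ are bounded in $C^2$. Convexity gives
$$\mathcal E(h)\le\sum_k\omega_k\big(|\mathcal E(g_k)|+|\mathcal E(-g_k)|\big).$$
The right side does not depend on $h$ and has expectation $o(\theta)$. The inequality $-\mathcal E(h)\le\mathcal E(-h)$ gives the lower bound. ∎

*Proof of Theorem 1.1.* Put $a=\log D-v$ and $h=a+\log f_\beta$, and write $\ell(a,\beta)=\ell(v+h)$. Then
$$\ell_0(v+h)=\text{const}-\theta\Phi(a,\beta)-\sigma^{-1}\langle u_t-v-h/2,\Delta h\rangle.$$
The last term does not depend on $a$ and is bounded. For fixed $A$, Theorem 2.1 gives, uniformly in $|a|\le A$ and $\beta$,
$$\ell(a,\beta)=\text{const}-\theta\Phi(a,\beta)+O(1)+o_P(\theta),\tag{14}$$
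where the $O(1)$ bound does not depend on $A$.

Let $\ell_-$ be the infimum of $\ell$ over $|a|\le1$ and $\beta\in\mathcal B$. For a large integer $A$, with probability tending to one, $\ell(\pm A,\beta)\le\ell_--\theta A^2/(4\sigma)$ for all $\beta$. By Lemma 2.2(a) below, $\ell$ is concave in $a$. Therefore
$$\ell(a,\beta)\le\ell_--\theta A|a|/(4\sigma),\qquad|a|\ge A.$$
The prior mass of $\{|a|\le1\}$ is of order $e^{-\tau v}$. That of $\{j\le|a|\le j+1\}$ is at most $ce^{-\tau v+\tau j}$. On the same event we obtain
$$\pi(|a|>A\mid Y)\le c\sum_{j\ge A}e^{\tau j-\theta Aj/(4\sigma)}.$$
This tends to zero as $A\to\infty$, uniformly in $\theta\ge1$. Since $v-\kappa L$ is bounded, (i) follows.

If $\theta\to\infty$, the bound tends to zero for fixed large $A$, and $v-\kappa L\to0$. On $[-A,A]$ the prior density of $a$ is uniformly of order $e^{-\tau v}$. Outside an open neighbourhood of its minimizers, $\Phi$ exceeds its minimum by some $2\varepsilon>0$. Comparing in (14) with the open set where the excess is below $\varepsilon$ proves concentration. Formula (9) follows by continuity of $\beta\mapsto\log f_\beta$.

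For (iii), apply Theorem 2.1 with $a_t=0$. Uniformly on the support of $\pi$,
$$\ell(u)=\ell(0)+\frac{\theta v}\sigma\Big(\int u+o_P(1)\Big).$$
Since $\theta v\to\infty$, the same comparison shows concentration on the maximizers of $\int u=\log D+\int\log f_\beta$. ∎

### 2.1 The limit of the posterior mean

We need two further lemmas, proved in Subsection 2.2. Let $\mathbb D^{1,2}$ be the Gaussian Sobolev space of the prior, with squared norm $EF^2+E\langle\nabla F,C\nabla F\rangle$.

**Lemma 2.2.** *Let $0\le w\in L^p$.*

*(a) The map $g\mapsto\log S(we^g)$ is concave on bounded functions, and $\operatorname{Var}_wM(wg)\le\langle g^2,\lambda_w\rangle$.*

*(b) For $F\in\mathbb D^{1,2}$, $\operatorname{Var}_wF\le E_w\langle\nabla F,C\nabla F\rangle$.*

*(c) The variables $\langle X,f\rangle$ and $M(g)$, with $0\le f\in L^2$ and $0\le g\in L^1$, are associated under $Q_w$.*

*(d) If $0\le w'\le w$, then $0\le C\lambda_w-C\lambda_{w'}\le C(w-w')$ everywhere.*

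*(e) Let $w>0$, $\nu_y=\lambda_{we^{C^y}}-\lambda_w$ and $J(y)=\langle C^y,\nu_y\rangle$. For almost every $y$,*
$$0\le\nu_y\le(e^{C^y}-1)\lambda_w,\qquad\int\nu_y\le1,\qquad -J(y)\le\log q_w(y)+C\lambda_w(y)\le0.$$

**Lemma 2.3.** *Let $B^{-1}\le\rho\le B$, $1\le\theta\le t/e$ and $|u|\le BL$. With $c$ depending only on $\kappa$ and $B$,*
$$E_*\int\lambda\le ct,\qquad E_*\|m\|_2^2\le cL^2,\qquad E_*\sup_{|f|\le1}\operatorname{Var}_w\langle X,f\rangle\le cL/t.$$

*Proof of Lemma 2.1.* Enlarge $B$ so that $B^{-1}\le\rho\le B$. We first move $u$ to a constant and $\theta$ to $t/R$, with $R$ large and fixed. The problem is then local, and scaling identifies its limit. Let $m_\theta$ be the posterior mean for $u\equiv v_t(\theta)$.

**Step 1: changing $u$.** Integrate (13) along the segment from $v$ to $u$. We have $\|C^{-1}(u-v)\|_\infty\le c\theta L$, so Lemma 2.3 gives
$$E_*|\langle m+u-v-m_\theta,f\rangle|\le c\theta L^2/t=cL^2e^{-L}\to0.\tag{15}$$

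**Step 2: changing $\theta$.** Fix $Y$ and $t$, and take $u\equiv v_t(\theta)$. The posterior field $\hat X=X+C_\theta Y$ has the law $\mathcal N(C_\theta Y,C_\theta)$ reweighted by $e^{-M(w)}$.

Comparing Fourier coordinates shows that these Gaussian laws are equivalent for different $\theta$. The density of the law at $\theta'$ relative to that at $\theta$ is proportional to $e^{-(\theta'-\theta)T/(2\sigma)}$, where
$$T=\lim_n\Big(\|\hat X^{(n)}\|_2^2-\sum_{|k|_\infty<n/2}\frac{\sigma}{1+4\pi^2|k|^2}\Big).$$
This quadratic functional belongs to $\mathbb D^{1,2}$, has gradient $2\hat X$, and has exponential moments near zero. Next,
$$M(w)=\lim_n\ t\int\exp\Big(\hat X^{(n)}+v_t(\theta)-\tfrac12\operatorname{Var}X^{(n)}+C_\theta Y-(C_\theta Y)^{(n)}\Big).$$
This is the same function of $\hat X$ for every $\theta$. Indeed, the constants match in the limit by (4), and the Fourier series of $(C_\theta-C_{\theta'})Y$ converges absolutely.

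The posterior laws therefore form an exponential family in $\theta$, and
$$\frac d{d\theta}\langle m_\theta,f\rangle=-\frac1{2\sigma}\operatorname{Cov}_w(\langle X,f\rangle,T).$$
Apply Lemma 2.2(b) to $T$ and then to each Fourier coordinate:
$$\operatorname{Var}_wT\le4E_w\langle\hat X,C\hat X\rangle\le4\langle m_\theta,Cm_\theta\rangle+4\sum_ks(k)^2\le\frac c\theta\big(1+\|m_\theta\|_2^2\big).$$
By Lemma 2.3 and Cauchy–Schwarz, the expected absolute derivative is at most $cL^{3/2}(t\theta)^{-1/2}$. Thus, for $R\ge e$ and $\theta\le t/R$,
$$E_*|\langle m_\theta-m_{t/R},f\rangle|\le\varepsilon_R:=c\int_{\log R}^\infty x^{3/2}e^{-x/2}dx.\tag{16}$$
Here $\varepsilon_R\to0$ as $R\to\infty$, and $c$ depends only on $\kappa$ and $B$.

**Step 3: localization.** In this step $R$ is fixed, $\theta=t/R\to\infty$, and $u\equiv v=\kappa\log R+o(1)$. Constants may depend on $R$. We claim that
$$E_*m_\theta(x)\to\mu_R(\rho(x))\quad\text{for every }x,\tag{17}$$
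with a function $\mu_R$ that depends only on $\kappa$ and $R$.

The exponential formula and (4) give $E_*w\le c\theta$. Since $\lambda\le w$, the functions $E_*m_\theta$ are uniformly bounded. Also $E_*CY(x)\to\sigma R\rho(x)$, so it remains to treat $C\lambda(x)$.

Let $O$ be the disc with centre $x$ and radius $A/\sqrt\theta$, where $A\ge2$ is fixed. Put
$$w'=t\,1_O\,e^{v+C(1_OY)},\qquad\zeta_A=\int_{\{y\in\mathbb R^2:|y|>A/2\}}K_0(|y|)\,dy.$$
For $z$ in the concentric disc of half the radius,
$$E_*(w-w')(z)=E_*w(z)\Big(1-e^{-t\int_{O^c}\rho(e^{C^z}-1)}\Big)\le c\theta\zeta_A.$$
The integral of $C^x$ outside this smaller disc is at most $c\zeta_A/\theta$. Lemma 2.2(d) therefore yields
$$0\le E_*\big(C\lambda_w(x)-C\lambda_{w'}(x)\big)\le c\zeta_A.\tag{18}$$

Rescale by $y=\sqrt\theta(z-x)$. On bounded sets the covariance becomes $4\kappa K_0(|y-y'|)+o(1)$, uniformly. For a fixed configuration $\{y_i\}$ of distinct points in the rescaled disc, the weight becomes
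$$w'/\theta=(1+o(1))R^{1+\kappa}\exp\Big(4\kappa\sum_iK_0(|y-y_i|)\Big).$$

The function $a\mapsto\exp(-be^a)$ is 1-Lipschitz for every $b\ge0$. Hence a uniform change of size $\varepsilon$ in the logarithm of the weight changes $S$ by at most $\varepsilon$. Adding $\varepsilon$ to the covariance multiplies $M$ by an independent factor whose logarithm is $\mathcal N(-\varepsilon/2,\varepsilon)$. By Kahane's inequality, a uniform change of size $\varepsilon$ in the covariance thus changes $S$ by at most $\sqrt\varepsilon+\varepsilon$. Consequently $q_{w'}$ converges, outside $\{y_i\}$, to its analogue for the planar kernel $4\kappa K_0$.

By dominated convergence, $C\lambda_{w'}(x)$ converges for each such configuration. For large $t$ it is bounded by
$$c\int_{|y|\le A}(1+K_0(|y|))\prod_ie^{1+4\kappa K_0(|y-y_i|)}\,dy.$$
This bound is integrable under the Poisson process of intensity $RB$ on the disc. The rescaled data have intensity $R\rho(x+y/\sqrt\theta)$, so their density relative to that process is bounded and converges pointwise. Therefore $E_*C\lambda_{w'}(x)$ has a limit depending only on $\kappa,R,A,\rho(x)$. Letting $A\to\infty$ in (18) proves (17).

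Adding a point $y$ to $Y$ changes $m$ by $C^y-C\nu_y$. By Lemma 2.2(e), this has $L^1$ norm at most $2\sigma/\theta$. The Poisson variance inequality gives $\operatorname{Var}_*\langle m_\theta,f\rangle\le ct/\theta^2\to0$. Together with (17), this proves
$$\sup_{|f|\le1}E_*|\langle m_{t/R}-\mu_R(\rho),f\rangle|\to0.\tag{19}$$

**Step 4: scaling.** Return to an arbitrary $\theta$ satisfying (7). By (15), (16) and (19),
$$\limsup_{t\to\infty}\ \sup_{u,f}E_*|\langle m+u-v-\mu_R(\rho),f\rangle|\le\varepsilon_R.\tag{20}$$
Let $b(t)=E_*\int m-v_t(1)$ in the case $\theta=1$, $\rho\equiv1$, $u\equiv0$. By (20), all its limit points lie within $\varepsilon_R$ of $\mu_R(1)$, for every $R$. So $b(t)$ has a finite limit, which defines $c_\kappa$.

The posterior of $X$ depends on $(t,u)$ only through $te^u$, and the law of the data depends only on $t\rho$. For $\theta=1$, $\rho\equiv r$ and $u\equiv\log r$ we therefore have
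$$E_*\int(m+u)-v_t(1)=b(tr)+\log r+v_{tr}(1)-v_t(1)=b(tr)+(1+\kappa)\log r.$$
Applying (20) to this case gives
$$|\mu_R(r)-c_\kappa-(1+\kappa)\log r|\le\varepsilon_R,\qquad B^{-1}\le r\le B.$$
Insert this into (20) for the original $\rho$ and let $R\to\infty$. ∎

### 2.2 Proofs of the auxiliary statements

*Proof of Lemma 2.2.* We pass to the limit from a lattice, following the method of Guerra, Rosen and Simon [18]. Here $\theta$ is fixed.

In the Fourier sum $X^{(n)}$, keep the standard Gaussian coefficients and replace the variances $s(k)$ by
$$s_n(k)=\frac\sigma{\theta+4n^2(\sin^2(\pi k_1/n)+\sin^2(\pi k_2/n))}.$$
Evaluate the result at the centres of the $n\times n$ bins and extend it to a function $X_n$ constant on each bin. The bin values have precision matrix $(\theta-\Delta_n)/(\sigma n^2)$, where $\Delta_n$ is the five-point Laplacian. Put $M_n=\exp(X_n-\frac12\operatorname{Var}X_n)\,dz$.

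We have $s_n(k)-s(k)=O(n^{-2})$ uniformly for $|k|_\infty<n/2$, and $\sum_{|k|_\infty<n/2}s(k)|k|/n=O(1)$. It follows that the covariances of both $X_n$ and $X^{(n)}$ differ by $O(1)$ from
$$\sum_ks(k)e^{-|k|^2/n^2}e^{2\pi ik\cdot(x-y)}.$$
This is $C$ convolved with a probability density. By Jensen's inequality and (4), $\iint e^{pK}$ is uniformly bounded over these covariances $K$. The same holds for cross-covariances by Cauchy–Schwarz, because $\iint e^{pK}$ is the expected product of the total masses of two normalized Gaussian exponentials.

All these kernels converge to $C$ in $L^2(Z^2)$ as the indices grow, since their coefficients are $O((1+|k|)^{-2})$. Uniform integrability then gives $e^K\to e^C$ and $Ke^K\to Ce^C$ in $L^1(Z^2)$. For bounded $g$ we conclude that $M_n(g)\to M(g)$ in $\mathbb D^{1,2}$, with $\nabla M(g)=gM$. By density, $M_n(g)\to M(g)$ in $L^1$ for every $g\in L^1$.

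Hence the laws $Q_{w,n}$ with densities proportional to $e^{-M_n(w)}$ converge to $Q_w$ in total variation.

(a) The quantity $M_n(we^g)$ is jointly convex in $g$ and the Gaussian coefficients. So $\log Ee^{-M_n(we^g)}$ is concave, and so is its limit. The second derivative of the limit in direction $g$ is $\operatorname{Var}_wM(wg)-\langle g^2,\lambda_w\rangle$.

(b) The inequality holds under $Q_{w,n}$ for bounded smooth cylindrical $F$ with bounded gradient, and it passes to the limit. It extends to $\mathbb D^{1,2}$ because $Q_w$ has a bounded density.

(c) The off-diagonal entries of the precision matrix are nonpositive, and $M_n(w)$ is a sum of functions of single bins. Thus the bin values are associated under $Q_{w,n}$. The variables $\langle X_n,f\rangle$ and $M_n(g)$ are increasing functions of them and converge jointly in law.

(d) The density $dQ_w/dQ_{w'}$ is proportional to $e^{-M(w-w')}$. By (c), the means of $M$ and $X$ are no larger under $Q_w$ than under $Q_{w'}$. That is, $q_w\le q_{w'}$ and $C\lambda_w\ge C\lambda_{w'}$. The first inequality gives $\lambda_w\le\lambda_{w'}+(w-w')$. The conclusions hold everywhere because $C$ maps $L^p$ into continuous functions.

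(e) The upper bound on $\nu_y$ follows from $q_{we^{C^y}}\le q_w$. The covariance density of $wM$ is $\lambda_w(y)\nu_y(x)$, so (c) gives $\nu_y\ge0$. Now use (10) with $h\equiv1$ and $F=M(wg)$, where $g\ge0$ is bounded:
$$\langle g,\lambda_w\rangle-\operatorname{Cov}_w(M(wg),M(w))=\frac\theta\sigma\operatorname{Cov}_w(M(wg),\langle X,1\rangle)\ge0.$$
The left side is $\int g(y)\lambda_w(y)(1-\int\nu_y)\,dy$. This proves $\int\nu_y\le1$.

Finally, (a) gives $\log S(we^g)\le\log S(w)-\langle g,\lambda_w\rangle$. Use this at $w$ with $g=C^y\wedge j$, and at $we^{C^y}$ with $g=-(C^y\wedge j)$. Letting $j\to\infty$ gives the two bounds on $\log q_w$. ∎

*Proof of Lemma 2.3.* By Lemma 2.2(e) and (12),
$$\log(\lambda/t)\le u+m\le\log(\lambda/t)+J.\tag{21}$$
Let $C_t$ be the covariance with $\theta$ replaced by $t$, and put $U=C_tY\ge0$. The exponential formula and (4) give $E_*e^{pU(x)}\le c$.

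**Step 1: lower tail of $m$.** The function $\tilde m=m-U$ solves
$$(\theta-\Delta)\tilde m=(t-\theta)U-\sigma\lambda.$$
The right side is in $L^p$, so $\tilde m\in W^{2,p}\subset H^1\cap C(Z)$. Multiply by $e^{-\tilde m}$ and integrate. The left side becomes
$$\int(\theta\tilde m-|\nabla\tilde m|^2)e^{-\tilde m}\le\theta\int(1-e^{-\tilde m}).$$
Put $W=((t-\theta)U+\theta)/t\ge U/2+1/t$. By (21),
$$\int We^{-\tilde m}\le1+\sigma e^{BL}\int e^U.\tag{22}$$

If $N\ge1$, let $d$ be the distance from $x$ to the nearest data point. Then $U(x)\ge4\kappa K_0(\sqrt t\,d)\ge4\kappa e^{-2\sqrt t\,d}$, and $P_*(N\ge1,d>r)\le e^{-tr^2/B}$. The event $N=0$ contributes at most $te^{-t/B}$ to $E_*W(x)^{-1}$. Hence $E_*W(x)^{-1}\le c$.

Cauchy–Schwarz, (22) and $m\ge\tilde m$ now give
$$E_*\int e^{-m/2}\le ce^{BL/2}.\tag{23}$$
By Jensen's inequality, $-E_*\int m\le cL$. Since $\int\lambda=N-\frac\theta\sigma\int m$ and $\theta L\le t$, the first assertion follows.

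**Step 2: upper tail of $m$.** Put $\delta=p-1\in(0,1)$. Apply Jensen's inequality to the subprobability measure $\nu_y$, assigning the missing mass to the value zero:
$$e^{\delta J(y)}\le1+\int(e^{\delta C^y}-1)\nu_y\le1+\int(e^{pC^y}-1)\lambda.$$
By (4) and Step 1,
$$E_*\int e^{\delta J}\le ce^L.\tag{24}$$
From (21), $e^{\delta m/2}\le e^{BL}(1+\lambda/t+e^{\delta J})$. With (23), this yields $E_*\int e^{\delta|m|/2}\le e^{cL}$. Jensen's inequality for the concave function $\log^2(e+x)$ gives the second assertion.

**Step 3: energy of the posterior intensity.** Put $\eta=\lambda-t\rho$, $\xi=Y-t\rho$ and $H=\int\lambda\log(\lambda/t)$. The quantity $H$ is finite and at least $-t$. Young's inequality reads
$$\langle\lambda,g\rangle\le H+t\int e^g.\tag{25}$$
Since $C\eta=C\xi-m$,
$$\langle\eta,C\eta\rangle=\langle\eta,(C-C_t)\xi\rangle+\langle\eta,C_t\xi\rangle-\langle\eta,m\rangle.$$
We bound the three terms using, respectively, the operator inequality $0\le C-C_t\le C$, formula (25) with $g=pU$, and (21):
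$$\begin{aligned}
\langle\eta,(C-C_t)\xi\rangle&\le\tfrac12\langle\eta,C\eta\rangle+\tfrac12\langle\xi,(C-C_t)\xi\rangle,\\
\langle\eta,C_t\xi\rangle&\le\langle\lambda,U\rangle+t^2\langle\rho,C_t\rho\rangle\le H/p+t\textstyle\int e^{pU}+ct,\\
-\langle\eta,m\rangle&\le-H+BL\textstyle\int\lambda+t\langle\rho,m\rangle.
\end{aligned}$$
By (4), $E_*\langle\xi,(C-C_t)\xi\rangle=t(C-C_t)(0)\int\rho\le ctL$. Adding the three bounds and using Steps 1 and 2, we get
$$E_*\big[\tfrac12\langle\eta,C\eta\rangle+(1-1/p)H\big]\le ctL.$$
Thus $E_*\langle\eta,C\eta\rangle\le ctL$ and $E_*H\le ctL$. Formula (25) with $g=\delta J-L$, together with (24), then gives $E_*\langle\lambda,J\rangle\le ctL$.

**Step 4: variance.** Apply Lemma 2.2(b) to $M(w\wedge j)-t\langle X,\rho\rangle$ and let $j\to\infty$. Monotone convergence in each term of the quadratic form gives
$$\operatorname{Var}_w\big(M(w)-t\langle X,\rho\rangle\big)\le E_w\langle wM-t\rho,\,C(wM-t\rho)\rangle=\langle\eta,C\eta\rangle+\langle\lambda,J\rangle.$$
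By Lemma 2.2(a), $\operatorname{Var}_wM(w)\le\int\lambda$. Hence $E_*\operatorname{Var}_w\langle X,\rho\rangle\le cL/t$.

If $|f|\le1$, then $B\rho\pm f\ge0$. By Lemma 2.2(c), the covariance of $\langle X,B\rho+f\rangle$ and $\langle X,B\rho-f\rangle$ is nonnegative. This means that $\operatorname{Var}_w\langle X,f\rangle\le B^2\operatorname{Var}_w\langle X,\rho\rangle$, which proves the third assertion. ∎

*Proof of Proposition 1.1.* The convergence in (i) was shown in the proof of Lemma 2.2. The variance is $\iint_{A\times A}\varphi_\alpha(x)\varphi_\alpha(y)(e^{C(x-y)}-1)\,dx\,dy$, which is bounded using (4). Part (ii) holds because the density (11) is positive and finite for distinct points.

For (iii), the posterior mean of $t\Lambda(f)$ is $\langle Y,f\rangle-\langle m,C^{-1}f\rangle$ by (12). Its posterior variance is at most $\|f\|_\infty^2\int\lambda$ by Lemma 2.2(a). The claim follows from Lemma 2.3, since $\|C^{-1}f\|_2\le c\theta$ and $\langle Y,f\rangle$ has mean $t\langle\rho,f\rangle$ and variance $O(t)$. ∎
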